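\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm i}

\title{On the Error Floor of Policy Gradient Methods\\ with Approximate Occupancy Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To maximize a concave utility of the occupancy measure, policy gradient (PG) methods evaluate the gradient of the utility at an estimated occupancy measure. For a squared estimation error $\eps$, Barakat et al.\ (2025) guarantee convergence up to a floor of order $\sqrt\eps$. We determine how far this floor can be lowered. Their proof only uses that segments toward the optimal occupancy measure can be followed in parameter space. Under this hypothesis we show that $\sqrt\eps$ is optimal, already for an MDP with fifteen states. Under their full invertibility assumption, the optimal floor is of order $\eps\log(1/\eps)$. The logarithm is caused by the curvature of the parametrization. Both lower bounds hold for every bounded step size schedule and every mixture of the iterates, and both are attained by misspecified maximum likelihood critics. Our matching upper bound is proved by a multiscale analysis of the path of the iterates. It reduces the sample complexity of their algorithm from $\tilde{\mathcal O}(m\epsilon^{-4})$ to $\tilde{\mathcal O}(m\epsilon^{-2})$, where $m$ is the dimension of the critic, with no variance reduction.
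\end{abstract}

\section{Introduction}

In reinforcement learning with general utilities (RLGU), the agent maximizes a function $F$ of the state-action occupancy measure of its policy \citep{hazan19,zhang20}. Exploration, imitation and penalized safety constraints all lead to a concave $F$. The policy gradient is then the usual one, with the reward replaced by $\nabla F$ evaluated at the current occupancy measure.

This measure is unknown, and in a large state space it has to be approximated. \citet{barakat25} proposed PG-OMA, in which a critic fits the state occupancy by maximum likelihood estimation (MLE) in an $m$-dimensional class and an actor takes a stochastic gradient step. Suppose that the map from parameters to occupancy measures has a Lipschitz local inverse. For step size $\alpha$, batch size $N$, mean squared critic error $\epsilon_{\rm MLE}$ and every small $\eta>0$, their Theorem~3 bounds the expected optimality gap after $T$ steps by
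\[
\mathcal O\Big((1-\eta)^T+\frac\eta\alpha+\frac\alpha\eta\Big(\frac1N+\epsilon_{\rm MLE}\Big)\Big).
\]
No choice of parameters brings this bound below order $\sqrt{\epsilon_{\rm MLE}}$. This floor determines how much misspecification the method tolerates and how many samples its critic needs. It is not clear what the true floor should be:
\begin{itemize}[leftmargin=*]
\item In smooth convex optimization, a gradient evaluated at a shifted point only costs the \emph{square} of the shift \citep{devolder14}. This suggests a floor of order $\epsilon_{\rm MLE}$.
\item That argument uses the distance to the optimum as a potential. A nonlinear parametrization provides no such potential in general, and small errors may accumulate into a steady drift.
\end{itemize}

\noindent\textbf{Main contributions.} Let $\eps$ be the squared critic error multiplied by the smoothness constant of $F$.
\begin{itemize}[leftmargin=*]
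\item We isolate the property used in the proof of \citet{barakat25}, which we call segment lifting. We construct an instance with this property on which the floor is $\Omega(\sqrt\eps)$ (Theorem~\ref{thm:sqrt}).
\item Under full invertibility, we construct an instance on which the floor is $\Omega(\eps\log(1/\eps))$ (Theorem~\ref{thm:log}). Hence the floor of convex optimization cannot be attained.
\item We prove a matching last-iterate upper bound, with stochastic gradients (Theorem~\ref{thm:upper}). It gives PG-OMA a sample complexity of $\tilde{\mathcal O}(m\epsilon^{-2})$ for a target gap $\epsilon$ (Corollary~\ref{cor}).
\end{itemize}

\noindent\textbf{Related Works.} The analysis of RLGU through hidden convexity goes back to \citet{zhang20}. \citet{zhang21} and \citet{barakat23} obtained $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexities using variance reduction and count-based occupancy estimates. \citet{fatkhullin23} studied stochastic gradient methods for general hidden convex problems. More recently, \citet{wolf26} applied hidden convexity to constrained exploration, and \citet{lin26} studied concave utilities with linear function approximation. Reparametrized gradient descent behaves like mirror descent when the parametrization satisfies a compatibility condition \citep{ghai22,li22}. We do not assume any such condition. Section~\ref{sec:compare} gives a closer comparison and the sources of our tools.

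\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms, and $a_+=\max\{a,0\}$. The Jacobian of a map $G$ is $\nabla G$. We identify $\mathbb C$ with $\R^2$.

\section{Problem Formulation}\label{sec:setup}

\noindent\textbf{MDP and utility.} Consider a finite MDP with discount factor $\gamma$ and policies $\pi_\theta$, $\theta\in\R^d$. The normalized occupancy measures are
\[
d^{\pi_\theta}(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi_\theta}(s_t=s),\qquad \lambda(\theta)(s,a)=d^{\pi_\theta}(s)\,\pi_\theta(a|s).
\]
The utility $F$ is concave on the simplex of state-action distributions, and its gradient is $L$-Lipschitz. We suppose that $F^\star=\max_\theta F(\lambda(\theta))$ is attained at some $\theta^\star$. We measure occupancy measures on the scale set by $F$:
\[
x(\theta)=\sqrt L\,\lambda(\theta),\qquad J(\theta)=\nabla x(\theta),\qquad f(x)=F^\star-F(x/\sqrt L),\qquad \phi(\theta)=f(x(\theta)).
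\]
Thus $f$ is convex with a $1$-Lipschitz gradient, and $\phi\ge0$ is the optimality gap. We write $x^\star=x(\theta^\star)$, and $x_t,J_t,\phi_t$ for the values at the iterate $\theta_t$.

\medskip
\noindent\textbf{Algorithm.} At step $t$, the critic returns a state distribution $\hat d_t$. Put $\hat\lambda_t(s,a)=\hat d_t(s)\pi_{\theta_t}(a|s)$ and $\hat x_t=\sqrt L\,\hat\lambda_t$. The actor takes a PG step for the reward $\nabla F(\hat\lambda_t)$:
\begin{equation}\label{eq:pg}
\theta_{t+1}=\theta_t-\alpha_t\big(J_t^\top\nabla f(\hat x_t)+\xi_t\big).
\end{equation}
Here $\xi_t$ is the error of the gradient estimator, and the gradients are \emph{exact} if $\xi_t=0$. The critic is \emph{$\eps$-accurate} if, at every step,
\[
\|\hat x_t-x_t\|^2=L\,\|\hat\lambda_t-\lambda(\theta_t)\|^2\le\eps .
\]
So $\eps$ plays the role of $L\,\epsilon_{\rm MLE}$. In PG-OMA, $\hat d_t$ maximizes the likelihood of $n$ samples from $d^{\pi_{\theta_t}}$ over a class $\{p_\omega:\omega\in\Omega\}$. The \emph{population MLE} maximizes the expected log-likelihood instead. We call the class \emph{regular} if $\Omega$ is compact and $\omega\mapsto p_\omega$ is Lipschitz. This is Assumption~2 of \citet{barakat25} without realizability.

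\medskip
\noindent\textbf{Assumptions.} Fix a region $\Theta\subseteq\R^d$ and a constant $\kappa\ge1$.

\begin{assumption}[Regularity]\label{as:reg}
On $\R^d$, the map $J$ is $\kappa$-Lipschitz and $\|J\|\le\kappa$. For $\theta\in\Theta$, we have $\|x(\theta)-x^\star\|\le\kappa$ and $\|\nabla f(x(\theta))\|\le\kappa$.
\end{assumption}

This holds for some $\kappa$ whenever $\pi_\theta$ is a softmax of logits with bounded first and second derivatives \citep[Lemma~5.3]{zhang21}, which is the setting of \citet{barakat25}. We distinguish two forms of hidden convexity.

\begin{assumption}[Segment lifting]\label{as:lift}
For every $\theta\in\Theta$ and every small enough $\eta>0$, there is $\theta_\eta$ with $x(\theta_\eta)=(1-\eta)x(\theta)+\eta x^\star$ and $\|\theta_\eta-\theta\|\le\kappa\eta$.
\end{assumption}

\begin{assumption}[Invertibility]\label{as:inv}
There is a $d$-dimensional subspace $E$ containing $x(\theta)-x^\star$ for all $\theta\in\R^d$. For $\theta\in\Theta$, the map $J(\theta):\R^d\to E$ is invertible and $\|J(\theta)^{-1}\|\le\kappa$.
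\end{assumption}

Assumption~5 of \citet{barakat25} asks that $\lambda(\cdot)$ be a local bijection onto a relative neighborhood, with a Lipschitz inverse. Assumption~\ref{as:inv} is its differential form, with neighborhoods taken relative to a convex set of occupancy measures. Their proof only uses the consequence recorded in Assumption~\ref{as:lift}, for $\eta$ below a uniform threshold.

\begin{remark}\label{rem:region}
The region $\Theta$ is needed. Assumption~\ref{as:lift} and convexity give $\phi(\theta_\eta)\le(1-\eta)\phi(\theta)$, hence $\|\nabla\phi\|\ge\phi/\kappa$ on $\Theta$. If this held on all of $\R^d$, the ascent flow of $\phi$ from a suboptimal point would make the bounded function $\phi$ tend to infinity. All policies in the class would therefore be optimal.
\end{remark}

The next lemma collects two standard inequalities. The first is the shifted-point inequality of \citet{devolder14}.

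\begin{lemma}\label{lem:basic}
Let Assumption~\ref{as:reg} hold, let $\theta_t\in\Theta$ and $\alpha_t=\alpha\le1/(4\kappa^2)$, and let the critic be $\eps$-accurate. Put $h_t=\theta_{t+1}-\theta_t$. For every $y$ in the domain of $f$,
\begin{align}
\phi_t-f(y)&\le\ps{\nabla f(\hat x_t),x_t-y}+\eps/2,\label{eq:cvx}\\
\phi_{t+1}&\le\phi_t-\|h_t\|^2/(2\alpha)+\alpha\big(\kappa\sqrt\eps+\|\xi_t\|\big)^2.\label{eq:desc}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:cvx}, bound $f(x_t)$ from above by smoothness at $\hat x_t$, and $f(y)$ from below by convexity at $\hat x_t$. For \eqref{eq:desc}, Assumption~\ref{as:reg} gives $\phi_{t+1}\le\phi_t+\ps{\nabla\phi(\theta_t),h_t}+\kappa^2\|h_t\|^2$. Moreover, $\|\nabla\phi(\theta_t)+h_t/\alpha\|\le b:=\kappa\sqrt\eps+\|\xi_t\|$. Conclude using $b\|h_t\|\le\alpha b^2+\|h_t\|^2/(4\alpha)$ and $\kappa^2\le1/(4\alpha)$.
\end{proof}

\section{The Error Floor under Segment Lifting}\label{sec:lift}

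In this section we show that segment lifting cannot give a floor below $\sqrt\eps$. Both of our lower bounds take the following form.

\begin{definition}\label{def:trap}
An instance has an \emph{$\eps$-trap of depth $\mathsf g$} if there is a nonempty open set of initial points with the following properties.
\begin{enumerate}[(a),leftmargin=*]
\item For every $\theta_0$ in this set and every sequence $\alpha_t\in(0,1]$, there is an $\eps$-accurate critic for which the exact-gradient iterates stay in $\Theta$ and
\[
F^\star-F(\lambda)\ge\mathsf g\qquad\text{for all }\lambda\in\operatorname{conv}\{\lambda(\theta_t):t\ge0\}.
\]
\item If the step size is a rational constant, this critic can be taken to be the population MLE over a regular class. The class may depend on $\theta_0$ and on the step size, and its population MLE is $\eps$-accurate at every $\theta\in\R^d$.
\end{enumerate}
\end{definition}

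\begin{theorem}[Square-root floor]\label{thm:sqrt}
Let $\eps\in(0,1]$.
\begin{enumerate}[(i),leftmargin=*]
\item There is an instance with $15$ states, $2$ actions and a softmax policy with $4$ parameters that has an $\eps$-trap of depth $\sqrt\eps/448$. It satisfies Assumptions~\ref{as:reg} and~\ref{as:lift}, the latter for all $\eta\in[0,1]$. Both $\kappa$ and $L$ are universal constants.
\item Under Assumptions~\ref{as:reg} and~\ref{as:lift}, every exact-gradient run in $\Theta$ with a constant step $\alpha\le1/(4\kappa^2)$ and an $\eps$-accurate critic satisfies $\limsup_t\phi_t\le4\kappa^2\sqrt\eps$.
\end{enumerate}
\end{theorem}

We make three comments on this statement.
\begin{itemize}[leftmargin=*]
\item Part (ii) is the floor of \citet{barakat25}. The new statement is part (i).
\item Segment lifting implies $\ps{r,\lambda(\theta^\star)-\lambda(\theta)}\le\kappa\|\nabla_\theta\ps{r,\lambda(\theta)}\|$ for every reward $r$. Thus gradient domination for all rewards does not lower the floor either.
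\item The population MLE in our examples is unique, and the log-likelihood is continuous. For fixed $T$, the sampled iterates of PG-OMA therefore converge in probability to the trapped ones as the sample sizes and the trajectory length grow.
\end{itemize}

The following lemma, proved in Appendix~\ref{app:embed}, lets us construct examples in Euclidean space.

\begin{lemma}[Realization by an MDP]\label{lem:embed}
Let $G:\R^d\to\R^k$ be $C^2$, with $G$ and its first two derivatives bounded by $\kappa_0\ge1$. Let $f_0:\R^k\to\R$ be convex with a $1$-Lipschitz gradient and $\min_\theta f_0(G(\theta))=0$. Let $e\in(0,1]$. There are an MDP with $3(k+1)$ states and two actions, a softmax policy whose logits have universally bounded first and second derivatives, and a concave utility with $L=512\kappa_0^2(k+1)^2$, such that:
\begin{enumerate}[(i),leftmargin=*]
\item $F=-f_0\circ X$ for an affine map $X$ with $X(\lambda(\theta))=G(\theta)$. Up to a translation, $x(\theta)$ is the image of $\sqrt6\,G(\theta)$ under a linear isometry. Moreover, $\|\nabla f(x(\theta))\|\le\|\nabla f_0(G(\theta))\|$.
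\item For every $\theta$ and every $u$ with $\|u\|\le e$, some critic output satisfies $\|\hat x-x(\theta)\|^2\le64e^2$ and
\[
J(\theta)^\top\nabla f(\hat x)=\nabla G(\theta)^\top\nabla f_0(G(\theta)+u).
\]
\item Let $u(\cdot)$ be a Lipschitz map on a subset of $\R^k$, bounded by $e$. There is a regular class whose population MLE is $64e^2$-accurate at every $\theta$, and equals the output in (ii) for $u=u(G(\theta))$ whenever $u(G(\theta))$ is defined.
\end{enumerate}
\end{lemma}

The example works like an electric motor. The critic error turns one parameter around a circle of radius $r\asymp\sqrt\eps$. The parametrization converts this rotation into a constant force of order $r$ on another parameter.

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
\emph{The instance.} Let $r=\sqrt\eps/56$ and $\theta=(z,w,y)\in\R\times\R\times\mathbb C$. With $\chi(y)=2y/(1+|y|^2)$, define
\[
U(\theta)=r^2\operatorname{Im}\big(\chi(y/r)\exp(-\ii(z+w)/r)\big),\qquad G(\theta)=z^2\,\big(1,\;y,\;U(\theta)\big).
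\]
We have $|U|\le r^2$, and the first two derivatives of $U$ are bounded independently of $r$. Multiply $G$ by a fixed smooth cutoff in $(z,y)$ that has compact support, takes values in $[0,1]$ and equals one for $|z|,|y|\le3$. Take $\Theta=\{|z|\le2,\ |y|\le2\}$ and
\[
f_0(\omega_1,\omega_2,\omega_3)=\tfrac r4\omega_1+\tfrac12(\omega_1-1)_+^2+\tfrac12|\omega_2|^2+\omega_3 .
\]
Since $r/4\ge r^2$, we have $f_0\circ G\ge0$. Equality holds at $z=0$, where $G=0$. For $\theta\in\Theta$ and $\eta\in[0,1]$, the point
\[
\theta_\eta=\big(z\sqrt{1-\eta},\ w+z-z\sqrt{1-\eta},\ y\big)
\]
satisfies $G(\theta_\eta)=(1-\eta)G(\theta)$ and $\|\theta_\eta-\theta\|\le3\eta$. We apply Lemma~\ref{lem:embed} with $e=7r$, so that $64e^2=\eps$. Assumptions~\ref{as:reg} and~\ref{as:lift} then hold with a universal $\kappa$.

\emph{The trajectory.} Put $v=-z^2\partial_wU=-z^2\partial_zU$. For $g=(g_1,g_2,1)$ and $\theta\in\Theta$,
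\[
\nabla G(\theta)^\top g=\Big(2z\big(g_1+\ps{g_2,y}+U\big)-v,\ \ -v,\ \ z^2(g_2+\nabla_yU)\Big).
\]
At step $t$, choose
\[
g_2=\frac{1-\exp(\ii\alpha_tv/r)}{\alpha_tz^2}\,y-\nabla_yU,\qquad g_1=\frac v{2z}-\ps{g_2,y}-U .
\]
The step $-\alpha_t\nabla G^\top g$ then sends $(z,w,y)$ to $(z,\ w+\alpha_tv,\ \exp(\ii\alpha_tv/r)\,y)$. This transformation preserves $z$, $|y|$, $U$, $v$ and $|\nabla_yU|$.

\emph{The critic.} At $\bar\theta=(1,-1,r)$ we have $v=|\nabla_yU|=|y|=r$. Also $|g_2|\le|v||y|/(rz^2)+|\nabla_yU|$. Hence, for $\theta_0$ in a small neighborhood of $\bar\theta$, the following bounds hold at all times:
\[
|g_2|\le3r,\qquad \max\{|y|,z^2|y|\}\le2r,\qquad |z^2-1|\le r,\qquad \Big|\frac v{2z}-\frac r2\Big|\le\frac r{10}.
\]
It follows that $|g_1-r/2|\le r/10+7r^2\le r/4$. Therefore $g=\nabla f_0(\hat\omega)$ for $\hat\omega=(1+g_1-r/4,\ g_2,\ z^2U)$, and $\|\hat\omega-G(\theta_t)\|\le3r/2+5r\le e$. Lemma~\ref{lem:embed}(ii) provides the critic.

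For a constant step size, the points $G(\theta_t)$ lie on one circle, and $\hat\omega-G(\theta_t)$ is an affine function of $G(\theta_t)$ on that circle. So Lemma~\ref{lem:embed}(iii) applies.

The first and last coordinates of $G(\theta_t)$ are constant. On the convex hull of these points, $f_0\ge z^2(r/4+U)\ge r/8$. This proves (i).

\emph{The upper bound.} If $\phi_t\ge3\kappa^2\sqrt\eps$, Remark~\ref{rem:region} gives $\|h_t\|/\alpha\ge\|\nabla\phi(\theta_t)\|-\kappa\sqrt\eps\ge2\kappa\sqrt\eps$. By \eqref{eq:desc}, the gap then falls by at least $\alpha\kappa^2\eps$. At any other step it rises by at most $\eps/4$. This proves (ii).
\end{proof}

\section{The Error Floor under Invertibility}\label{sec:inv}

The example above has a badly conditioned Jacobian. We now show that excluding this nearly squares the floor.

\subsection{Challenges for Curved Parametrizations}

We first describe the mechanism informally. Put $v(\theta)=J(\theta)^{-1}(x(\theta)-x^\star)$. With exact gradients, \eqref{eq:cvx} gives
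\begin{equation}\label{eq:line}
\alpha\sum_{t<T}(\phi_t-\eps/2)\le-\sum_{t<T}\ps{v(\theta_t),\theta_{t+1}-\theta_t}.
\end{equation}
If $x(\cdot)$ is affine, then $v(\theta)=\theta-\theta^\star$. The right side telescopes up to squared steps, and the average gap is $\mathcal O(1/(\alpha T)+\eps)$.

In general $v$ is not a gradient field. Each loop made by the iterates then contributes to \eqref{eq:line} in proportion to its area, and the critic can create such loops. In $k$ steps it can move the iterate by about $\sqrt{\alpha k\eps}$. Loops of duration $k$ therefore sweep an area of about $\alpha\eps$ per step, whatever the value of $k$. There are about $\log(1/\eps)$ relevant dyadic values of $k$. Our lower bound shows that a single error budget can drive all these scales at once. Our upper bound shows that nothing worse can happen.

\subsection{A Logarithmic Lower Bound}

\begin{theorem}[Logarithmic floor]\label{thm:log}
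There are universal constants $\kappa,c,\eps_0>0$ such that, for every $\eps\in(0,\eps_0]$, some instance satisfying Assumptions~\ref{as:reg} and~\ref{as:inv} has an $\eps$-trap of depth
\[
c\,\eps\log(1/\eps).
\]
The instance has $\mathcal O(1/\eps)$ states, two actions and a softmax policy.
\end{theorem}

The proof is in Appendix~\ref{app:log}. The utility penalizes a smoothed maximum of $q\asymp1/\eps$ coordinates. The critic makes the actor lower these coordinates in turn, so that a sawtooth wave travels around a cycle of length $q$. The parametrization couples this wave to one further parameter through a discrete Hilbert transform. The transform has bounded operator norm, but its value at the jump of a sawtooth grows like $\log q$.

In this instance $L$ is of order $\eps^{-2}$, so the depth is also of order $L\epsilon_{\rm MLE}\log(1/\epsilon_{\rm MLE})$. It is the rescaled constant $\kappa$ that stays bounded.

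\subsection{A Matching Upper Bound}

We allow stochastic gradients of the following kind.

\begin{assumption}[Gradient noise]\label{as:noise}
Conditionally on the past and on $\hat\lambda_t$, the error $\xi_t$ is the sum of a fixed vector of norm at most $\sigma/\sqrt{NT}$ and an average of $N$ independent centered vectors of norm at most $\sigma$.
\end{assumption}

The truncated REINFORCE estimator of PG-OMA is bounded, and its bias decays geometrically in the trajectory length $H$. It satisfies Assumption~\ref{as:noise} with $H=\tilde{\mathcal O}(1/(1-\gamma))$.

\begin{theorem}[Last-iterate upper bound]\label{thm:upper}
Let Assumptions~\ref{as:reg}, \ref{as:inv} and~\ref{as:noise} hold. Let $\alpha_t=\alpha\le1/(4\kappa^2)$, $\eps>0$ and $\beta\in(0,1)$. With probability at least $1-\beta$, the following holds. If the critic is $\eps$-accurate and $\theta_0,\dots,\theta_T\in\Theta$, then
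\begin{equation}\label{eq:upper}
F^\star-F(\lambda(\theta_T))\le C\left(\frac1{\alpha T}+\eps\log\Big(2+\frac1{\alpha\eps}\Big)+\frac{\alpha\sigma^2}N\log^3\frac{2T}\beta\right),
\end{equation}
where $C$ depends only on $\kappa$. The condition on the iterates can be dropped if $\Theta$ contains every $\theta$ whose gap is at most four times the larger of $\phi_0$ and the right side of \eqref{eq:upper}.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Taking $\alpha=1/(4\kappa^2)$ and $\sigma=0$, and letting $T\to\infty$, gives the floor $\mathcal O(\eps\log(1/\eps))$. By Theorem~\ref{thm:log}, no schedule with steps at most one has a worst-case floor of smaller order.

For a regular class of dimension $m$ that contains the true occupancy measures, \citet[Proposition~1]{barakat25} show that the MLE satisfies $\|\hat\lambda_t-\lambda(\theta_t)\|_1^2\le432\,m\log(2\lceil Bn\rceil/\beta')/n$ with probability at least $1-\beta'$. Here $B$ is the product of the radius and the Lipschitz constant of the class. Using $\|\cdot\|\le\|\cdot\|_1$ and a union bound with $\beta'=\beta/T$, we obtain the following.

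\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:upper}, run PG-OMA with a realizable regular class of dimension $m$ and with $\alpha=1/(4\kappa^2)$. There are choices $T=\mathcal O(\epsilon^{-1})$, $N=\tilde{\mathcal O}(\epsilon^{-1})$ and $n=\tilde{\mathcal O}(m\epsilon^{-1})$ such that, with probability at least $1-2\beta$, a run that stays in $\Theta$ ends with $F^\star-F(\lambda(\theta_T))\le\epsilon$. The sample complexity is $T(N+n)H=\tilde{\mathcal O}(m\epsilon^{-2})$.
\end{corollary}

\subsection{Comparison to Prior Work}\label{sec:compare}

\noindent\textbf{Comparison to \citet{barakat25}.} Their Corollary~2 gives $\tilde{\mathcal O}(m\epsilon^{-4})$. Using a constant step size in their Theorem~3 improves this to $\tilde{\mathcal O}(m\epsilon^{-3})$. Theorem~\ref{thm:sqrt} shows that an analysis based only on segment lifting and on the size of the critic error must require $\epsilon_{\rm MLE}=\mathcal O(\epsilon^2)$. We use the inverse of the Jacobian in all directions, and require only $\epsilon_{\rm MLE}=\mathcal O(\epsilon/\log(1/\epsilon))$. Our upper bound assumes accuracy along the run, as provided by their Proposition~1, whereas theirs assumes it in mean square. Our lower bounds apply to both notions.

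\medskip
\noindent\textbf{Comparison to \citet{fatkhullin23}.} They prove a complexity of $\tilde{\mathcal O}(\epsilon^{-3})$ for stochastic gradient descent under hidden convexity. They allow constraints and nonsmooth reparametrizations, which we do not. Our proof makes no use of the MDP. It gives $\tilde{\mathcal O}(\epsilon^{-2})$ for plain stochastic gradient descent under Assumptions~\ref{as:reg}, \ref{as:inv} and~\ref{as:noise}. To our knowledge, this rate previously required a modified algorithm or additional structure.

\medskip
\noindent\textbf{Comparison to \citet{harvey19}.} They show that the last iterate of the subgradient method can lose a logarithmic factor in high dimension. Suitable averaging removes that factor. The logarithm in Theorem~\ref{thm:log} is present at all times and survives averaging.

\medskip
\noindent\textbf{Borrowed tools.} The idea that loops produce a drift proportional to their area comes from nonholonomic control \citep{brockett82}. The role of non-commuting vector fields in reparametrized gradient flows is studied by \citet{li22}. The maximum of the coordinates is a classical hard function for subgradient methods \citep{nesterov04}. Lemma~\ref{lem:young} is a shift-averaged form of the coarsening argument of \citet{young36}. We control the last iterate with the suffix averages of \citet{shamir13}.

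\section{Conclusion}

The worst-case error floor of PG with an approximate occupancy measure is of order $\sqrt\eps$ under segment lifting, and of order $\eps\log(1/\eps)$ under invertibility. Three questions remain open. We do not know whether the logarithm is needed in a fixed dimension. Our upper bound does not cover projected updates. Finally, our lower bounds use systematic critic errors, so they do not settle the cost of purely random errors under segment lifting.

\appendix

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

\noindent\textbf{The MDP.} Let $K=k+1$, $\varsigma=1/(4\kappa_0)$ and $\gamma=1/2$. Add a dummy coordinate $G_0\equiv0$. The states are $i$, $i^+$ and $i^-$ for $0\le i\le k$, and the actions are $+$ and $-$. The initial state is uniform over the $K$ states $i$. Action $\pm$ at state $i$ leads to the absorbing state $i^\pm$.

The policy is uniform at absorbing states, and $\pi_\theta(\pm|i)=(1\pm\varsigma G_i(\theta))/2$. Its logits $\log(1\pm\varsigma G_i)$ have universally bounded first and second derivatives. The occupancy measure is
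\[
\lambda(\theta)(i,\pm)=\frac{1\pm\varsigma G_i(\theta)}{4K},\qquad \lambda(\theta)(i^\pm,a)=\frac{1\pm\varsigma G_i(\theta)}{8K}.
\]

\noindent\textbf{Proof of (i).} For $1\le i\le k$, let $X(\lambda)_i=\big(4K\sum_a\lambda(i^+,a)-1\big)/\varsigma$, and put $F=-f_0\circ X$. Then $X(\lambda(\theta))=G(\theta)$. The linear part of $X$ has squared norm $32K^2/\varsigma^2=L$. This gives the smoothness of $F$ and the bound on $\nabla f$.

The six coefficients of $G_i$ in $\lambda(\theta)$ have squares summing to $3\varsigma^2/(16K^2)=6/L$. Different indices $i$ affect disjoint entries, which gives the isometry.

\medskip
\noindent\textbf{Proof of (ii).} Let $\omega\in\Omega:=[-\kappa_0,\kappa_0]^k$, with $\omega_0:=0$, and let $\|u\|\le e$. For $i\ge1$ put $\mu_i=\varsigma u_i/(1+\varsigma\omega_i)$. Then $\sum_{i\ge1}\mu_i^2\le\frac{16}9\varsigma^2e^2$. Define $\mu_0>0$ by
\begin{equation}\label{eq:mu}
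\prod_{i=0}^k(1-\mu_i^2)=1-4\varsigma^2e^2 .
\end{equation}
This gives $2\varsigma^2e^2\le\mu_0^2\le4\varsigma^2e^2$. Define a state distribution by
\[
p_{\omega,u}(i)=\frac{1-\mu_i}{2K},\qquad p_{\omega,u}(i^\pm)=\frac{(1\pm\varsigma\omega_i)(1+\mu_i)}{4K}.
\]
Take $\hat d=p_{G(\theta),u}$. Then $X(\hat\lambda)=G(\theta)+u$, and the chain rule gives the stated identity.

The six entries of $\hat\lambda$ with index $i$ are those of $\lambda(\theta)$ multiplied by $1-\mu_i$ or $1+\mu_i$. The squares of these entries of $\lambda(\theta)$ sum to at most $1/(4K^2)$. Hence $L\|\hat\lambda-\lambda(\theta)\|^2\le L\cdot8\varsigma^2e^2/(4K^2)=64e^2$.

\medskip
\noindent\textbf{Proof of (iii).} Extend each coordinate of $u(\cdot)$ to a Lipschitz function on $\R^k$, and project the result onto the ball of radius $e$. The class $\{p_{\omega,u(\omega)}:\omega\in\Omega\}$ is regular, since $\mu_0$ is bounded away from zero.

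Let $d_\omega$ be given by the formula for $p_{\omega,u}$ with all $\mu_i$ replaced by zero, so that $d^{\pi_\theta}=d_{G(\theta)}$. Under $d^{\pi_\theta}$, the sets $\{i\}$ and $\{i^+,i^-\}$ each have mass $1/(2K)$. By \eqref{eq:mu},
\[
\mathbb E_{s\sim d^{\pi_\theta}}\log p_{\omega,u(\omega)}(s)=\mathbb E_{s\sim d_{G(\theta)}}\log d_\omega(s)+\frac{\log(1-4\varsigma^2e^2)}{2K}.
\]
By Gibbs' inequality, the unique maximizer is $\omega=G(\theta)$. \qed

\section{Proof of Theorem~\ref{thm:log}}\label{app:log}

Let $q=2M+1$ be the smallest odd integer with $q\ge56^2/\eps$, and put $r=q^{-1/2}$. Coordinates are indexed modulo $q$. Let $\mathcal Y=\{y\in\R^q:\sum_iy_i=0\}$, and let $b_j$ be the projection of the $j$-th basis vector onto $\mathcal Y$. Thus $\|b_j\|\le1$, and $\ps{b_j,y}=y_j$ for $y\in\mathcal Y$.

\medskip
\noindent\textbf{The travelling sawtooth.} Define $Y^j\in\mathcal Y$ by
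\[
Y^j_{j+i}=r\Big(\frac{q-1}{2q}-\frac iq\Big),\qquad 0\le i<q .
\]
Then $\|Y^j\|^2\le1/12$ and $Y^{j+1}=Y^j-rb_j$. For $j\in\mathbb Z$ and $\tau\in[0,1]$, put $\Gamma(j+\tau)=Y^j-\tau rb_j$. The curve $\Gamma$ is $r$-Lipschitz and has period $q$. We need two further facts.
\begin{itemize}[leftmargin=*]
\item At $\Gamma(j+1/q)$, the coordinates $j$ and $j+1$ are both maximal.
\item The curve is injective on $[0,q)$. Indeed, for $y=\Gamma(j+\tau)$, the number $y_i-y_{i-1}+r/q$ equals $r(1-\tau)$ at $i=j$, equals $r\tau$ at $i=j+1$, and vanishes elsewhere.
\end{itemize}

\noindent\textbf{The discrete Hilbert transform.} Define a skew-symmetric operator on $\mathcal Y$ by
\[
(Ay)_j=\frac1{10}\sum_{i=1}^M\frac{y_{j+i}-y_{j-i}}i .
\]
It is circulant, and its eigenvalues have the form $\frac{\ii}5\sum_{i\le M}\sin(i\vartheta)/i$. For $\vartheta\in(0,\pi]$, the terms with $i\le1/\vartheta$ contribute at most $1$ to this sum. By Abel summation, the others contribute at most $\vartheta/\sin(\vartheta/2)\le\pi$ in absolute value. Hence $\|A\|\le1$.

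Since $Y^j_{j+i}-Y^j_{j-i}=r(1-2i/q)$ for $1\le i\le M$, the number
\begin{equation}\label{eq:D}
D:=r\ps{b_j,AY^j}=\frac{r^2}{10}\sum_{i=1}^M\Big(\frac1i-\frac2q\Big)
\end{equation}
does not depend on $j$, and $|10D/r^2-\log M|\le1$. We take $\eps_0\le1$ small enough that $6r^2\le D\le2r/3$.

\medskip
\noindent\textbf{The instance.} On $\mathcal Y\times\R\cong\R^q$, define
\[
G(y,z)=(y+zAy,\ z),\qquad \bar f(y,z)=r\max_iy_i+D\,(-z)_++\tfrac D2|z-1| .
\]
Multiply $G$ by a fixed smooth radial cutoff that equals one for $\|\theta\|\le3$ and zero for $\|\theta\|\ge4$. Take $\Theta=\{\|\theta\|\le2\}$.

Let $f_0(\omega)=\min_{\omega'}\{\bar f(\omega')+\frac12\|\omega-\omega'\|^2\}$ be the Moreau envelope of $\bar f$. It is convex and nonnegative, and it vanishes at $G(0,1)=(0,1)$. Its gradient is $1$-Lipschitz, has norm at most $2r$, and satisfies
\begin{equation}\label{eq:moreau}
g\in\partial\bar f(\omega)\quad\Longrightarrow\quad\nabla f_0(\omega+g)=g .
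\end{equation}
Since $A$ is skew-symmetric, $\|(I+zA)^{-1}\|\le1$. On $\Theta$,
\[
\nabla G(y,z)^{-1}(y',z')=\big((I+zA)^{-1}(y'-z'Ay),\ z'\big).
\]
All the bounds on $G$, on its derivatives and on this inverse are therefore independent of $q$. We apply Lemma~\ref{lem:embed} with $e=7r$, so that $64e^2\le\eps$. Assumptions~\ref{as:reg} and~\ref{as:inv} then hold with a universal $\kappa$.

\medskip
\noindent\textbf{The trajectory.} Let $\theta_0=(y_0,z_0)$ be at distance less than $r$ from $(Y^0,0)$. From here on, $y_t$ denotes a vector indexed by time. Put $\tau_t=\sum_{i<t}\alpha_i$ and
\[
g_t=\frac{\Gamma(\tau_t)-\Gamma(\tau_{t+1})}{\alpha_t},\qquad y_t=y_0+(I-z_0A)\big(\Gamma(\tau_t)-Y^0\big),\qquad g_t'=-\ps{g_t,Ay_t}.
\]
We have $\|y_t-\Gamma(\tau_t)\|\le2r$ and $\|y_t\|\le1$. Thus $\theta_t:=(y_t,z_0)$ lies in $\Theta$, and
\[
\nabla G(\theta_t)^\top(g_t,g_t')=\big((I-z_0A)g_t,\ \ps{g_t,Ay_t}+g_t'\big)=(\theta_t-\theta_{t+1})/\alpha_t .
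\]
It remains to show that $(g_t,g_t')$ is the gradient of $f_0$ at a point within distance $e$ of $G(\theta_t)$.

\medskip
\noindent\textbf{The critic.} Let $j=\lfloor\tau_t\rfloor$. Since $\alpha_t\le1$, the vector $g_t$ is a convex combination of $rb_j$ and $rb_{j+1}$. Both $Y^j$ and $Y^{j+1}$ are within distance $3r$ of $y_t$. By \eqref{eq:D},
\[
|g_t'+D|\le3r^2\le D/2 .
\]
At $\omega_t=(\Gamma(j+1/q),0)$, the subdifferential of $\bar f$ contains $\operatorname{conv}\{rb_j,rb_{j+1}\}\times[-3D/2,-D/2]$. By \eqref{eq:moreau}, $(g_t,g_t')=\nabla f_0(\hat\omega_t)$ for $\hat\omega_t=\omega_t+(g_t,g_t')$.

The first block of $\hat\omega_t-G(\theta_t)$ has norm at most
\[
\|\Gamma(j+1/q)-\Gamma(\tau_t)\|+\|\Gamma(\tau_t)-y_t\|+\|z_0Ay_t\|+\|g_t\|\le5r .
\]
The second block is at most $|z_0|+3D/2\le2r$ in absolute value. Lemma~\ref{lem:embed}(ii) provides the critic.

For a constant rational step size, $\tau_t$ takes finitely many values modulo $q$, and this value determines $\hat\omega_t$. Distinct values give distinct points $G(\theta_t)$, because $\Gamma$ is injective on $[0,q)$ and $I\pm z_0A$ are invertible. So $\hat\omega_t-G(\theta_t)$ is a function of $G(\theta_t)$ on a finite set, and Lemma~\ref{lem:embed}(iii) applies.

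\medskip
\noindent\textbf{The gap.} From $\bar f(y,z)\ge\frac D2(1-z)$ we get $f_0(y,z)\ge\frac D2(1-z)-\frac{D^2}8$. Every point in the convex hull of the $G(\theta_t)$ has last coordinate $z_0$. Its gap is therefore at least $D/4$, which is at least $c\,\eps\log(1/\eps)$ by \eqref{eq:D}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We show that the gap cannot stay nearly constant for long unless it is small, and that it can only leave such a plateau downward. Intervals are sets of consecutive integers. The letter $C$ denotes constants that depend only on $\kappa$. In particular, they do not depend on the constant $c_1\in(0,1/6]$, which is fixed in Section~\ref{app:end}.

\subsection{Noise and a basic inequality}

Let $\nu^2=C_0\sigma^2\log(2T/\beta)/N$, where $C_0$ is a large universal constant. Put
\[
\zeta=\frac{c_1}{\log(2T)}\le\frac14,\qquad \delta=\eps+\frac{\alpha\kappa^4\nu^2}\zeta .
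\]
An average of $N$ independent centered vectors of norm at most $\sigma$ has norm above $u$ with probability at most $2\exp(-Nu^2/(2\sigma^2))$ \citep{pinelis94}. So with probability at least $1-\beta/2$, we have $\|\xi_t\|\le\nu$ for all $t<T$. Then \eqref{eq:desc} gives
\begin{equation}\label{eq:step}
\tfrac12\|h_t\|^2\le\alpha\big(\phi_t-\phi_{t+1}+\delta/2\big).
\end{equation}

Next fix an interval, a predictable sequence $(w_t)$ and a number $\mu>0$. By Hoeffding's lemma, the centered part of $\ps{\xi_t,w_t}$ is conditionally sub-Gaussian with variance proxy $\sigma^2\|w_t\|^2/N$. Apply Markov's inequality to the associated exponential supermartingales with parameters $\pm\mu N/\sigma^2$. The biases add at most $\frac\mu2\sum\|w_t\|^2+\sigma^2/(2N\mu)$. With probability at least $1-\beta/(4T^2)$, we obtain
\[
\Big|\sum\ps{\xi_t,w_t}\Big|\le\mu\sum\|w_t\|^2+\nu^2/\mu .
\]
On each interval $[a,a+k-1]$ we use this bound twice, with $w_t$ set to zero when $\theta_t\notin\Theta$:
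\begin{itemize}[leftmargin=*]
\item with $w_t=J_t^{-1}(x_t-x_a)$, whose norm is at most $\kappa^2\|\theta_t-\theta_a\|$, and $\mu=\zeta/(\alpha\kappa^4k)$;
\item with $w_t=v_t:=J_t^{-1}(x_t-x^\star)$, whose norm is at most $\kappa^2$, and $\mu=\nu/(\kappa^2\sqrt k)$.
\end{itemize}
By a union bound, with probability at least $1-\beta/2$, all intervals satisfy
\begin{align}
\alpha\Big|\sum_{t=a}^{a+k-1}\ps{\xi_t,J_t^{-1}(x_t-x_a)}\Big|&\le\frac\zeta k\sum_{j<k}\|\theta_{a+j}-\theta_a\|^2+\alpha k\delta,\label{eq:n1}\\
\alpha\Big|\sum_{t=a}^{a+k-1}\ps{\xi_t,v_t}\Big|&\le\sqrt{\alpha k\delta}.\label{eq:n2}
\end{align}
These bounds are trivial if $\sigma=0$. The rest of the proof is deterministic, given \eqref{eq:step}--\eqref{eq:n2}.

For $y$ in the range of $x(\cdot)$ we have $x_t-y\in E$. Thus \eqref{eq:pg} and \eqref{eq:cvx} give
\begin{equation}\label{eq:regret}
\alpha\big(\phi_t-f(y)\big)\le-\ps{h_t+\alpha\xi_t,\ J_t^{-1}(x_t-y)}+\alpha\eps/2 .
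\end{equation}
Define the curvature terms
\[
R_a(t)=J_t^{-1}(x_t-x_a)-(\theta_t-\theta_a),\qquad \mathcal E_{a,k}=\sum_{t=a}^{a+k-1}\ps{R_a(t),h_t}.
\]
Sum \eqref{eq:regret} with $y=x_a$ over $t\in[a,a+k-1]$, and use
\[
\sum_t\ps{h_t,\theta_t-\theta_a}=\tfrac12\|\theta_{a+k}-\theta_a\|^2-\tfrac12\sum_t\|h_t\|^2 .
\]
Together with \eqref{eq:step} and \eqref{eq:n1}, this yields
\begin{equation}\label{eq:B}
\tfrac12\|\theta_{a+k}-\theta_a\|^2+\alpha\sum_{j=1}^k(\phi_{a+j}-\phi_a)\le2\alpha k\delta+|\mathcal E_{a,k}|+\frac\zeta k\sum_{j<k}\|\theta_{a+j}-\theta_a\|^2 .
\end{equation}

We also need Lipschitz bounds along the iterates. Since $\|J_t^{-1}-J_{t'}^{-1}\|\le\kappa^3\|\theta_t-\theta_{t'}\|$,
\begin{equation}\label{eq:lipv}
\|v_t-v_{t'}\|\le2\kappa^4\|\theta_t-\theta_{t'}\| .
\end{equation}
Write $R_a(t)=J_t^{-1}Z_t$, where $Z_t=x_t-x_a-J_t(\theta_t-\theta_a)$. Then
\[
Z_t-Z_{t'}=\big[x_t-x_{t'}-J_t(\theta_t-\theta_{t'})\big]-(J_t-J_{t'})(\theta_{t'}-\theta_a).
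\]
If $\theta_t$ and $\theta_{t'}$ are within distance $\varrho$ of $\theta_a$, then $\|Z_t\|\le\kappa\varrho^2/2$ and $\|Z_t-Z_{t'}\|\le2\kappa\varrho\|\theta_t-\theta_{t'}\|$. Therefore
\begin{equation}\label{eq:lipR}
\|R_a(t)\|\le C\varrho^2,\qquad \|R_a(t)-R_a(t')\|\le C(\varrho+\varrho^2)\|\theta_t-\theta_{t'}\| .
\end{equation}

\subsection{A multiscale bound for sums along the path}

Let $I=[a,b]$ with $b>a$. Let $\bar\theta$ agree with $\theta$ on $I$, equal $\theta_a$ before $a$, and equal $\theta_b$ after $b$. Define
\[
Q_k(I)=\frac1k\sum_{t\in\mathbb Z}\|\bar\theta_{t+k}-\bar\theta_t\|^2,\qquad S(I)=\sum_{\substack{k=1,2,4,\dots\\k<2(b-a)}}Q_k(I).
\]

\begin{lemma}\label{lem:young}
If $\|w_t-w_{t'}\|\le\Lambda\|\theta_t-\theta_{t'}\|$ for all $t,t'\in I$, then
$\big|\sum_{t=a}^{b-1}\ps{w_t-w_a,h_t}\big|\le\Lambda\,S(I)$.
\end{lemma}

\begin{proof}
Extend $w$ to $\bar w$ in the same way, and put $P_k=\frac1k\sum_{t\in\mathbb Z}\ps{\bar w_t-w_a,\bar\theta_{t+k}-\bar\theta_t}$. The sum to be bounded is $P_1$. A shift of the index gives
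\[
P_k-P_{2k}=\frac1{2k}\sum_{t\in\mathbb Z}\ps{\bar w_{t+k}-\bar w_t,\ \bar\theta_{t+2k}-\bar\theta_{t+k}} .
\]
By Cauchy--Schwarz, $|P_k-P_{2k}|\le\Lambda Q_k(I)/2$.

Now let $k$ be the first power of two with $k\ge b-a$. The nonzero terms of $P_k$ have $a<t<b$, and for these $w_a=\bar w_{t-k}$. Hence $|P_k|\le\Lambda Q_k(I)$. Adding these bounds proves the lemma.
\end{proof}

\subsection{Plateaus}

\begin{lemma}\label{lem:plateau}
There are $c_0\in(0,1]$ and $C_1\ge1$, depending only on $\kappa$, with the following property. Let $I=[a,b]\subseteq[0,T]$ have length $W=b-a\ge1$. Suppose that $\Delta>0$ satisfies
\[
\max_{t\in I}\phi_t-\min_{t\in I}\phi_t\le\Delta,\qquad \delta\log(2W)\le\Delta,\qquad \tau:=\alpha W\Delta\le c_0 .
\]
Then
\begin{align}
\min_{t\in I}\phi_t&\le C_1\Delta/\sqrt\tau,\label{eq:low}\\
\phi_b-\phi_a&\le C_1\big(\delta\log(2W)+\zeta\Delta\log(2W)+\Delta\sqrt\tau\big).\label{eq:rise}
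\end{align}
\end{lemma}

\begin{proof}
Put $\tau_k=\alpha k\Delta$, and note that $\delta\le2\Delta$. For a constant $K\ge1$ chosen below, let $c_0=K^{-2}$. We prove by induction on $n\le W$ that
\begin{equation}\label{eq:ind}
|\mathcal E_{t,k}|\le K\tau_k^{3/2}\qquad\text{whenever }[t,t+k]\subseteq I\text{ and }k\le n .
\end{equation}
This holds for $n=1$, since $R_t(t)=0$. Assume it for some $n$. In Steps 1--3 the constants $C$ do not depend on $K$, because we only use $K\sqrt{\tau_k}\le1$.

\emph{Step 1: single increments.} For $k\le n$, let $\varrho_k$ be the largest value of $\|\theta_t-\theta_{t'}\|$ over $t,t'\in I$ with $|t-t'|\le k$. By \eqref{eq:B} and \eqref{eq:ind}, $\frac12\varrho_k^2\le6\tau_k+\frac14\varrho_k^2$. Hence
\begin{equation}\label{eq:rho}
\varrho_k^2\le24\,\tau_k .
\end{equation}

\emph{Step 2: averaged increments.} Let $I'=[a',b']\subseteq I$ have length $p$, with $1\le p\le n$. For $k\le p$, put $V_k=\sum_{t=a'}^{b'-k}\|\theta_{t+k}-\theta_t\|^2$. When \eqref{eq:B} is summed over its starting point, most function values cancel. Indeed, for $j\le k$,
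\[
\sum_{t=a'}^{b'-k}(\phi_t-\phi_{t+j})=\sum_{i=0}^{j-1}\big(\phi_{a'+i}-\phi_{b'-k+1+i}\big)\le j\Delta .
\]
We obtain
\[
\tfrac12V_k\le\alpha k^2\Delta+2\alpha kp\,\delta+pK\tau_k^{3/2}+\tfrac14\max_{j\le k}V_j .
\]
The first three terms increase with $k$, so $V_k$ is at most four times their sum. Also $pK\tau_k^{3/2}/k=K\tau_p\sqrt{\tau_k}\le\tau_p\sqrt{k/p}$.

The sum defining $Q_k(I')$ consists of the terms of $V_k$ and at most $2k$ nonzero boundary terms. If $k>p$, only boundary terms occur. Each of them is at most $24\tau_{\min\{k,p\}}$ by \eqref{eq:rho}. Hence, for all $k<2p$,
\[
Q_k(I')\le C\big(\tau_p\sqrt{k/p}+\alpha p\,\delta\big).
\]
Summing over powers of two gives
\begin{equation}\label{eq:S}
S(I')\le C\big(\tau_p+\alpha p\,\delta\log(2W)\big)\le C\tau_p .
\end{equation}

\emph{Step 3: closing the induction.} Let $[t,t+n+1]\subseteq I$. Apply Lemma~\ref{lem:young} to $R_t(\cdot)$ on $[t,t+n]$, and treat the last term of $\mathcal E_{t,n+1}$ separately. By \eqref{eq:lipR}, \eqref{eq:rho} and \eqref{eq:S},
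\[
|\mathcal E_{t,n+1}|\le C\sqrt{\tau_n}\,S([t,t+n])+\|R_t(t+n)\|\,\|h_{t+n}\|\le C\tau_n^{3/2}.
\]
Choose $K\ge1$ at least as large as this last constant. Then \eqref{eq:ind}, \eqref{eq:rho} and \eqref{eq:S} hold for all lengths up to $W$.

\emph{Step 4: proof of \eqref{eq:low}.} Sum \eqref{eq:regret} with $y=x^\star$ over $[a,b-1]$. By Lemma~\ref{lem:young}, \eqref{eq:n2} and \eqref{eq:lipv},
\[
\alpha W\min_{t\in I}\phi_t\le\|v_a\|\varrho_W+2\kappa^4S(I)+\sqrt{\alpha W\delta}+\alpha W\eps/2\le C\sqrt\tau .
\]
Divide by $\alpha W=\tau/\Delta$.

\emph{Step 5: proof of \eqref{eq:rise}.} Let $A_k$ be the average of $\phi_{b-k},\dots,\phi_b$, and put $B_k=A_{k-1}-\phi_{b-k}$. Dividing \eqref{eq:B} on $[b-k,b]$ by $\alpha k$ gives
\[
B_k\le2\delta+K\Delta\sqrt{\tau_k}+24\zeta\Delta .
\]
Since $A_0=\phi_b$ and $A_{k-1}-A_k=B_k/(k+1)$, we have
\[
\phi_b-\phi_a=B_W+\sum_{k=1}^{W-1}\frac{B_k}{k+1}.
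\]
Conclude using $\sum_{k<W}1/(k+1)\le\log W$ and $\sum_{k<W}\sqrt{\tau_k}/(k+1)\le2\sqrt\tau$, where the sums start at $k=1$.
\end{proof}

\subsection{End of the proof}\label{app:end}

\noindent\textbf{Constants.} Fix
\[
c_1=\frac1{12C_1},\qquad \tau_*=\min\{c_0,c_1^2\},\qquad K_1=1+\frac1{\tau_*}+C_1\sqrt{2/\tau_*}.
\]
Put $\ell=\log\big(2+2\min\{T,1/(\alpha\delta)\}\big)$ and $\epsilon_*=12C_1K_1\delta\ell$.

\medskip
\noindent\textbf{One phase.} Consider a time $a<T$ with $\phi_a>\epsilon_*$. Put $\Delta=\phi_a/K_1$ and $W_a=\lfloor\tau_*/(\alpha\Delta)\rfloor$. Then $\Delta\ge12C_1\delta\ell\ge8\delta$.

Convexity and Assumption~\ref{as:reg} give $\phi_a\le\kappa^2$. Hence $\alpha\Delta\le\tau_*/4$, and so $\tau_*/2\le\alpha W_a\Delta\le\tau_*$.

Let $b$ be the largest time in $[a,\min\{a+W_a,T\}]$ such that $|\phi_t-\phi_a|\le\Delta/2$ for all $t\in[a,b]$. Since $b-a\le\min\{T,1/(\alpha\delta)\}$, Lemma~\ref{lem:plateau} applies to $[a,b]$ whenever $b>a$. It has two consequences.
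\begin{itemize}[leftmargin=*]
\item We have $b<a+W_a$. Otherwise \eqref{eq:low} would give $\phi_a\le\Delta/2+C_1\Delta\sqrt{2/\tau_*}<K_1\Delta=\phi_a$.
\item By \eqref{eq:rise}, $\phi_b\le\phi_a+\Delta/4$, which is also true if $b=a$. If $b<T$, then \eqref{eq:step} gives $\phi_{b+1}\le\phi_b+\delta/2\le\phi_a+\Delta/2$. The maximality of $b$ forces $\phi_{b+1}<\phi_a-\Delta/2$.
\end{itemize}
We say that the phase started at $a$ ends at $\min\{b+1,T\}$. It lasts at most $K_1/(\alpha\phi_a)$ steps, and the gap is at most $3\phi_a/2$ throughout. If it ends before $T$, its final gap is at most $(1-1/(2K_1))\phi_a$.

\medskip
\noindent\textbf{Chaining the phases.} Let $\epsilon\ge\epsilon_*$, and suppose that $\phi_t>\epsilon$ for all $t\le T$. Consecutive phases then cover $[0,T]$. Their starting gaps decrease geometrically and exceed $\epsilon$, so $T\le2K_1^2/(\alpha\epsilon)$. This is impossible for
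\[
\epsilon=\epsilon_*+\frac{3K_1^2}{\alpha T}.
\]
For this $\epsilon$, let $t\le T$ be the last time with $\phi_t\le\epsilon$. If $t<T$, then $\phi_{t+1}\le\epsilon+\delta/2$. Consecutive phases lead from $t+1$ to $T$, and their starting gaps decrease. In all cases,
\[
\phi_T\le\tfrac32(\epsilon+\delta/2)\le3\epsilon .
\]
Substituting the definitions of $\epsilon_*$, $\delta$ and $\ell$ gives \eqref{eq:upper}.

\medskip
\noindent\textbf{Staying in $\Theta$.} Take instead $\epsilon=\max\{\phi_0,\epsilon_*\}$, and suppose that $\theta_0,\dots,\theta_{T'}\in\Theta$ for some $T'<T$. Since $\phi_0\le\epsilon$, the argument from the last time with $\phi_t\le\epsilon$ applies on $[0,T']$ and gives $\phi_{T'}\le3\epsilon$. By \eqref{eq:step}, $\phi_{T'+1}\le4\epsilon$. The final claim of the theorem follows by induction on $T'$. \qed

\end{document}
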